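# Sequential Block Merging Without Splits: Collapse on Random Designs and Bias on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential block merging (SBM) algorithm for isotone optimization merges the two blocks at the most violated constraint, then runs an inner loop that may split the result. On chains the inner loop is never needed. We ask what the algorithm computes on other graphs if that loop is left out. We assume losses of bounded curvature and a bounded monotone signal, observed either with Gaussian noise or through nondegenerate binary responses with ties broken at random. For $p$ random points in $[0,1]^d$, $d\ge2$, with a density bounded above and below and constraints given by their Hasse diagram, the fit is with high probability constant on all but polylogarithmically many points. For least squares and a nonconstant signal, SBM itself must undo at least $p/\mathrm{polylog}(p)$ merges on such a design. On nearest-neighbor grids of side $n$, the fit to a linear function of one coordinate has error bounded away from zero, even at a noise level of order $(\log n)/n$.

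## Introduction

We study how much of isotone optimization can be done by pooling alone. Given a directed acyclic graph (DAG) $\mathcal G(\mathcal V,\mathcal E)$ on $p$ vertices and convex losses $f_v$ with minimizers $y_v$, the problem is

$$\min_{\mathbf x}\ f(\mathbf x)=\sum_{v\in\mathcal V}f_v(x_v),\quad\text{s.t. } x_u\le x_v\ \ \forall (u,v)\in\mathcal E. \tag{1}$$

On a chain, the pool adjacent violators algorithm (PAVA) solves (1) by merging neighboring blocks that are out of order (Ayer et al. 1955). The SBM algorithm of Wang et al. (2022) extends this to every DAG. Its outer loop merges at the largest violation. Its inner loop, a recursion on a spanning tree of the new block, splits the block when a multiplier turns negative.

The inner loop is the complicated part of SBM, and its designers report that it runs rarely on roughly monotone data. Without it, the algorithm stops at a feasible point after at most $p-1$ merges. We call this variant *merge-only* (MO). Is MO at least a good estimator?

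The difficulty is that a merged edge can be traversed in both directions. Suppose that $(u,v)$ has been merged, and that $u\preceq w$ and $w'\preceq v$ in the order defined by $\mathcal G$. Then the output of MO satisfies

$$x_{w'}\le x_v=x_u\le x_w, \tag{2}$$

although (1) need not require $x_{w'}\le x_w$. We show that noise creates enough of these false constraints to link up across the whole design.

Our contributions, under Assumptions 1 and 2 below and in dimension $d\ge2$, are as follows:

(1) On random designs with Hasse constraints, MO returns one value at all but $\mathrm{polylog}(p)$ points, whatever the bounded monotone signal.

(2) On the same designs, for least squares and a nonconstant signal, SBM makes at least $p/\mathrm{polylog}(p)$ splits.

(3) On nearest-neighbor grids, MO imposes monotonicity in directions where none was requested, and is inconsistent. For binary data, adding the redundant constraints within a large fixed distance makes the fit constant away from the boundary.

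After a review of earlier work, we state a lemma on the edges that the outer loop selects and apply it to scattered and gridded data. All proofs are in the Supplementary Material.

## Related Works

Problem (1) can be solved exactly by parametric minimum cuts (Hochbaum and Queyranne 2003). Iteration bounds for active set methods related to SBM are given by Fujishige, Kitahara, and Végh (2023). The exact least squares solution is also a good estimator. For bounded monotone signals, standard Gaussian noise and $d\ge2$, its mean squared error is $O(p^{-1/d}\,\mathrm{polylog}(p))$ on cubic grids and on the random designs considered here (Han et al. 2019).

Pooling without splitting is exact on rooted trees if the merges are suitably ordered (Thompson 1962). For general DAGs, the best-known method of this kind is the heuristic GPAV (Burdakov et al. 2006), which treats the vertices in a topological order. Some topological order makes GPAV exact (Burdakov, Grimvall, and Sysoev 2006), but the evidence for practical orders is experimental. We know of no earlier theorem on the large-sample behavior of such heuristics in dimension two or more.

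Lattices with one-way and two-way edges are known in physics as diode-resistor networks. In the plane, independently placed two-way edges widen the wedge of reachable sites, by duality with directed percolation (Dhar, Barma, and Phani 1981). Holmes and Salisbury (2014) study related models. Our grid proofs borrow this idea, together with the Peierls method of counting contours. In our setting the two-way edges are chosen by a global greedy rule, and one merge can enlarge other violations and start a cascade. Lemma 1 controls this dependence.

## Merging Without Splitting

### Setting and Outer Loop

**Assumption 1.** *For some $L\ge1$, every $f_v$ is differentiable, $f_v(t)-t^2$ is convex, and $0\le f_v(t)\le L(t-y_v)^2$.*

This includes weighted least squares with weights in $[1,L]$. By *least squares* alone we mean unit weights.

Both algorithms keep a forest $T\subseteq\mathcal E$ whose components are the blocks. All vertices of a block $B$ have the value that minimizes $\sum_{v\in B}f_v$. Initially $T=\emptyset$ and $\mathbf x=\mathbf y$. While some edge is violated, the outer loop *selects* an edge $(u,v)$ maximizing $x_u-x_v$ and adds it to $T$.

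- MO then recomputes the value of the merged block.
- SBM instead minimizes $f$ subject to the inequalities in $T$, which is the task of its inner loop. It deletes from $T$ the slack edges, and possibly other edges with zero multiplier. Each deletion is a *split*.

We write $\hat{\mathbf x}$ for the output of MO. It is feasible, and $\hat x_u=\hat x_v$ on every selected edge. Its worst case follows from (2).

**Proposition 1.** *For least squares, the loss of MO is at most $p^2/4$ times the optimal loss. The order $p^2$ is attained on DAGs of degree at most four.*

Our main interest is in random data, with signal $\boldsymbol\theta$ and error $\mathrm{err}(\mathbf x)=\|\mathbf x-\boldsymbol\theta\|_2^2/p$. Degrees, distances and connectivity refer to the undirected graph underlying $\mathcal G$.

**Assumption 2.** *One of the following holds.*

*(G) $y_v=\theta_v+\sigma\xi_v$, where $\sigma>0$ and the $\xi_v$ are independent standard normal. Moreover, $|\theta_u-\theta_v|\le b\sigma$ whenever $u$ and $v$ are within distance $4\log p$. Ties are broken arbitrarily.*

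*(B) The $y_v$ are independent Bernoulli variables with means $\theta_v\in[\beta,1-\beta]$, where $\beta>0$. Ties are broken by a uniformly random order of the edges, drawn once and independently of the data.*

Any bounded signal with a fixed noise level satisfies (G). The parameters $d,L,b,\beta$ are fixed and $p$ is large. Positive constants $c,C$ do not depend on $p$ and may change between occurrences.

### Which Edges Are Selected

The outer loop cannot avoid any large set of edges specified in advance.

**Lemma 1.** *Let Assumptions 1 and 2 hold on a DAG with degrees at most $D$, where $D\ge2$. There are $\kappa=D^{-C}$ and an event $\Omega$ of probability at least $1-2/p$ such that, for MO and for SBM, every $F\subseteq\mathcal E$ satisfies*

$$\mathbb P\big(\Omega\text{ holds and fewer than }\kappa|F|\text{ edges of }F\text{ are selected}\big)\le3e^{-\kappa|F|}.$$

*The constant $C$ depends only on $(L,b)$ under (G), and only on $\beta$ under (B).*

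Under (G), the idea is that each merge at a large violation raises the objective by a large amount, and the noise must pay for this increase. Cascades are therefore too expensive to pre-empt most of the strongly violated edges of $F$.

### Scattered Data

**Definition 1.** A *random design* consists of independent points $Z_1,\dots,Z_p\in[0,1]^d$, $d\ge2$, with a common density bounded away from zero and infinity. The DAG is their Hasse diagram: $(u,v)$ is an edge if $Z_u\le Z_v$ coordinatewise and no other point lies between them. The signal is $\theta_v=g(Z_v)$ for a fixed monotone $g:[0,1]^d\to[0,1]$. Assumption 2 holds conditionally on the points, with $\sigma$ fixed in case (G).

**Theorem 1.** *On a random design, under Assumption 1, with probability $1-O(1/p)$ the vector $\hat{\mathbf x}$ takes the same value at all but $(\log p)^C$ points. Consequently,*

$$\mathrm{err}(\hat{\mathbf x})\ge\operatorname{Var}g(Z_1)-o_{\mathbb P}(1).$$

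Thus MO is asymptotically no better than ignoring the covariates, although for $d=1$ it solves (1) exactly. The reason is that the Hasse diagram contains long edges almost parallel to each axis, and $d$ well-placed merges of such edges flatten a whole box.

A few splits cannot repair the damage.

**Theorem 2.** *Consider a random design under Assumption 1.*

*(a) Fix $\eta\in(0,1/2)$ and run MO or SBM. With probability $1-O(1/p)$, every feasible vector that is slack on fewer than $p/(\log p)^C$ selected edges is constant on the points in $[\eta,1-\eta]^d$.*

*(b) For least squares with $\operatorname{Var}g(Z_1)>0$, SBM makes at least $p/(\log p)^C$ splits with probability tending to one.*

### Gridded Data

The *nearest-neighbor grid* has vertex set $\prod_{i=1}^d\{1,\dots,p_i\}$ and edges $(v,v+\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector. It has no long edges, but false constraints still accumulate.

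**Theorem 3.** *Let Assumptions 1 and 2 hold on a nearest-neighbor grid with $d\ge2$. There is an integer $\Gamma$, depending only on $d$ and on $(L,b)$ or $\beta$, such that with probability $1-O(1/p)$,*

$$\hat x_u\le\hat x_v\quad\text{whenever}\quad\max_j\,(v_j-u_j)\ge\Gamma\Big(\log p+\sum_i(u_i-v_i)_+\Big). \tag{3}$$

In words, a large increase in any feature overrides a proportional decrease in the others, even if the signal does not depend on that feature.

**Corollary 1.** *In the setting of Theorem 3, the following hold with probability $1-O(1/p)$.*

*(a) Let all sides equal $n$ and let $\theta_v=g(v/n)$, where $g$ is monotone and continuously differentiable. If $\partial_1g>2\Gamma\,\partial_2g$ at some point, then $\mathrm{err}(\hat{\mathbf x})\ge c$.*

*(b) On a $p_1\times p_2$ grid, the average fitted effect of the first feature satisfies*

$$\frac1{p_2}\sum_{j=1}^{p_2}\big(\hat x_{(p_1,j)}-\hat x_{(1,j)}\big)\le\frac{\lceil\Gamma(p_1+\log p)\rceil}{p_2}\,\big(\max_vy_v-\min_vy_v\big).$$

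Part (a) applies to $g(z)=z_1$ and $\sigma=4(\log p)/n$, with $b=1$. The raw data then have expected error $\sigma^2\to0$, while MO has error of order one. Part (b) shows that, for binary data and $p_1=o(p_2)$, MO erases the effect of the coarser feature.

One might hope to help the outer loop by giving it more constraints to choose from. The *range-$R$ grid* has vertex set $\{1,\dots,n\}^d$ and an edge $(u,v)$ for all distinct $u\le v$ with $\|u-v\|_\infty\le R$. It has the same feasible set as the nearest-neighbor grid.

**Theorem 4.** *Let $d\ge2$, and let Assumptions 1 and 2(B) hold on the range-$R$ grid, where $R$ is at least a constant $R_0(d,\beta)$. With probability $1-O(1/p)$, the vector $\hat{\mathbf x}$ is constant on the vertices in $[R\log p,\ n-R\log p]^d$.*

Complete collapse can therefore occur with bounded degrees and bounded edge lengths.

### Extension to Other Merging Rules

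The failure is not confined to the maximum violator rule. GPAV adds one vertex at a time. The block of the new vertex then repeatedly absorbs its largest-valued predecessor block until no violation remains. The output is feasible (Burdakov et al. 2006).

**Corollary 2.** *Run GPAV for least squares on a planar nearest-neighbor grid, in lexicographic order with the first coordinate running fastest. For data as in (B), both conclusions of Corollary 1 hold for its output, with $\Gamma$ depending only on $\beta$. In particular, this version of GPAV is inconsistent.*

## Conclusions

On the designs studied here, the inner loop of SBM is necessary for consistency. Without it, the fit loses the whole signal on random designs and has a persistent bias for some linear signals on grids. The results are asymptotic and our constants are large, so they do not identify the sample size at which these effects become visible. We leave open whether MO collapses completely on the nearest-neighbor square grid, and whether GPAV is consistent with practical data-dependent orders.

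## Supplementary Material

We use throughout that the value of a block lies between the smallest and the largest of its data.

### Proof of Proposition 1

Let $\mathbf x^\star$ be optimal. Suppose that $t$ lies in none of the closed intervals with endpoints $y_v$ and $x_v^\star$. Then $\{v:y_v>t\}=\{v:x_v^\star>t\}$, so no edge leaves this set. By induction on the merges, each block lies either inside it, with value above $t$, or outside it, with value below $t$.

The data of any block therefore span an interval of length at most $\|\mathbf y-\mathbf x^\star\|_1\le\sqrt{p\,f(\mathbf x^\star)}$. Their variance is at most a quarter of the squared length. Summing over blocks gives $f(\hat{\mathbf x})\le p^2f(\mathbf x^\star)/4$.

For the lower bound, take a chain $w_1\to\dots\to w_k$ with $y_{w_i}=i$. For each $i<k$, add vertices $u_i,v_i$ with data $i+2,\ i-2$, and edges $(u_i,v_i)$, $(u_i,w_i)$, $(w_{i+1},v_i)$. Their violations are $4,2,3$, and become $0,0,1$ when $(u_i,v_i)$ is merged. So all edges $(u_i,v_i)$ are selected first. By (2), $\hat{\mathbf x}$ is constant on the chain and has loss at least $k(k^2-1)/12$. The feasible vector $x_{w_i}=x_{u_i}=i$, $x_{v_i}=i+1$ has loss $13(k-1)$, and $p=3k-2$. ∎

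### Proof of Lemma 1

Let $k=\lceil13L\rceil$ in case (G) and $k=1$ in case (B). Choose $F'\subseteq F$ greedily so that endpoints of different edges of $F'$ are at distance greater than $2k$. Then

$$|F'|\ge|F|/(2D^{2k+2}). \tag{4}$$

Call a vertex *untouched* until an edge at it is selected. An untouched vertex has $x_v=y_v$.

**Case (B).** Call an edge $(u,v)$ a *seed* if $y_u=1$, $y_v=0$, and it precedes all other edges at $u$ or $v$ in the random order. While $u$ and $v$ are untouched, a seed has the largest possible violation and wins every tie against those edges. The algorithm cannot stop in this state, so every seed is selected. The edges of $F'$ are seeds independently, each with probability at least $\beta^2/(2D)$. Chernoff's bound and (4) prove the claim, with $\Omega$ the whole sample space.

**Case (G).** Replacing $f_v(t)$ by $\sigma^{-2}f_v(\sigma t)$, we may assume $\sigma=1$. Define $a>0$ by

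$$a^2=\max\big\{400L(b+1)^2,\ 16k\log\big(2e^2(D+4)\big)\big\}.$$

Then $a^2\le C\log D$, and

$$2e(D+4)\,e^{-a^2/(16k)}\le e^{-1}. \tag{5}$$

The *opening phase* consists of the iterations before the maximum violation first falls below $2a$. A *cluster* is a component of the graph of all edges selected so far. Each cluster is a union of blocks.

*Step 1: clusters need large noise.* Consider an iteration that selects $(u,v)$ and changes $\mathbf x$ to $\mathbf x'$. The vector $\mathbf x$ minimizes $f$ over a convex set containing $\mathbf x'$. This set is defined by the equalities on the old forest for MO, and by the inequalities on it for SBM. Since $x'_u\le x'_v$, strong convexity gives

$$f(\mathbf x')-f(\mathbf x)\ge\|\mathbf x'-\mathbf x\|_2^2\ge(x_u-x_v)^2/2.$$

In particular no forest recurs, so both algorithms terminate.

Only values in the merged block change. A cluster $U$ with $|U|\ge2$ formed in the opening phase contains at least $|U|-1$ selected edges, so

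$$\sum_{v\in U}f_v(x_v)\ge2a^2(|U|-1)\ge a^2|U|.$$

On $U$, the vector $\mathbf x$ minimizes the loss over a set containing all constant vectors. By Assumption 1, $L\sum_{v\in U}(y_v-t)^2\ge a^2|U|$ for every real $t$. Take $t=\theta_w$ with $w\in U$. If $|U|\le4\log p$, the triangle inequality gives

$$\sum_{v\in U}\xi_v^2\ge\Big(\frac a{\sqrt L}-b\Big)^2|U|\ge\frac{a^2|U|}{4L}. \tag{6}$$

*Step 2: clusters stay small.* Say that a vertex set $W$ is *attached* to a set $A$ if every component of $W$ meets $A$. If $|A|\le4s$, the number of such sets of size $s$ is at most

$$\binom{|A|+Ds}{s}\le\big(e(D+4)\big)^s. \tag{7}$$

To see this standard bound, test the vertices of $A$ for membership in $W$, and then the untested neighbors of the members found, in a fixed order. There are at most $|A|+Ds$ tests, and the positions of the $s$ positive answers determine $W$.

Let $\Omega$ be the event that no connected $W$ with $|W|>2\log p$ has $\sum_{v\in W}\xi_v^2\ge a^2|W|/(4L)$. Since $\mathbb E\,e^{\xi_v^2/4}=\sqrt2$, Markov's inequality, (5) and (7) give

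$$\mathbb P(\Omega^c)\le p\sum_{s>2\log p}e^{-s}\le2/p.$$

On $\Omega$, every cluster of the opening phase has at most $2\log p$ vertices. Otherwise the first larger cluster would have at most $4\log p$ vertices, and (6) would contradict $\Omega$.

*Step 3: pre-empting an edge needs further noise.* Now call $(u,v)\in F'$ a *seed* if $\xi_u$ and $-\xi_v$ both lie in $[a+b,\ a+b+1]$. A seed has $y_u-y_v\ge2a$ and $|\xi_u|,|\xi_v|\le1.05a$. The edges of $F'$ are seeds independently, with a common probability $q\in[e^{-2a^2},1/4]$. Let $S$ be the set of seeds and $A$ the set of their endpoints.

Suppose that $\Omega$ holds and that the seed $(u,v)$ is never selected. The opening phase cannot end while $u$ and $v$ are both untouched, so it selects some other edge at $u$ or $v$. Take the first such edge, and let $U$ be the cluster containing it at the end of the phase. We claim that

$$\sum_{w\in U\setminus A}\xi_w^2\ge\frac{a^2|U|}{4k}. \tag{8}$$

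First let $|U|\ge k$. Each seed that meets $U$ has at least $k$ vertices of $U$ within distance $k$ of it, and these vertex sets are disjoint for different seeds. So at most $|U|/k$ seeds meet $U$. Each contributes at most $3a^2$ to the sum in (6). Since $1/(4L)-3/k\ge1/(4k)$, we obtain (8).

Now let $|U|<k$, so that $U$ meets no other seed. If (8) fails, then $|\xi_w|\le a/2$ on $U\setminus A$. When the edge defining $U$ was selected, $u$ and $v$ were untouched. That edge therefore joined one of them to a block contained in $U\setminus A$. Since $|U|\le2\log p$, the signal varies by at most $b$ on $U$. The violation was thus at most $1.05a+0.5a+b<2a$, which is impossible in the opening phase. This proves (8).

*Step 4: union bound.* Suppose that $\Omega$ holds and at least half of the seeds are never selected. Let $W$ be the union of their clusters from Step 3. Any two of these clusters are equal or disjoint, and $W$ contains an endpoint of each unselected seed. Hence $W$ is attached to $A$, has size $s\ge|S|/2=|A|/4$, and satisfies

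$$\sum_{w\in W\setminus A}\xi_w^2\ge a^2s/(4k).$$

Condition on $S$. Outside $A$, this only conditions each pair in $F'\setminus S$, independently, on an event of probability $1-q$. For any fixed $W$ of size $s$,

$$\mathbb E\Big[\exp\Big(\tfrac14\sum_{w\in W\setminus A}\xi_w^2\Big)\,\Big|\,S\Big]\le\Big(\frac{\sqrt2}{1-q}\Big)^s\le2^s.$$

By (5) and (7), the conditional probability that such a set $W$ exists is at most $\sum_{s\ge|S|/2}e^{-s}\le2e^{-|S|/2}$.

Chernoff's bound gives $\mathbb P(|S|<q|F'|/2)\le e^{-q|F'|/8}$. So the probability that $\Omega$ holds and fewer than $q|F'|/4$ edges of $F$ are selected is at most $3e^{-q|F'|/8}$. By (4), any $\kappa\le q/(16D^{2k+2})$ works, and this bound is at least $D^{-C}$. ∎

### Geometry of Random Designs

With probability $1-O(1/p)$, the Hasse diagram has degrees $O(\log^dp)$. Indeed, put $t=C(\log p)/p$ with $C$ large. Given two points that span a box of volume at least $t$, the box contains no other point with probability at most $p^{-3}$. So with probability at least $1-1/p$, all edges span volume less than $t$. The part of the cube where $\prod_i|z_i-Z_{u,i}|<t$ has volume $O(t\log^{d-1}(1/t))$. Chernoff's bound and a union bound over $u$ give the degree bound.

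Conditionally on such a design, Lemma 1 holds with

$$\kappa=(\log p)^{-C_1} \tag{9}$$

for a constant $C_1$.

**Lemma 2.** *Fix $\eta\in(0,1/2)$. Let $Q\subseteq[0,1]^d$ be an axis-parallel box with $N=p\,\mathrm{vol}(Q)\ge1$. Let $Q^\circ$ be obtained by trimming a fraction $\eta$ from both ends of each side. There are edge sets $F_1,\dots,F_d$, determined by the design, with the following properties.*

*(i) A feasible vector that is tight on some edge of each $F_i$ is constant on the points in $Q^\circ$.*

*(ii) $\mathbb P(\min_i|F_i|<cN)\le C\sqrt p\,e^{-cN}$, with constants independent of $Q$.*

*Proof.* Use coordinates in which $Q=[0,1]^d$. Put $I_i=[(i-1)\eta/d,\ i\eta/d]$ and $J_i=1-\eta+I_i$, and define the boxes

$$A_i=I_i^{\,i}\times J_i^{\,d-i},\qquad B_i=I_i^{\,i-1}\times J_i^{\,d-i+1}.$$

Let $F_i$ consist of the edges from $A_i$ to $B_i$. Coordinatewise, $Q^\circ\le B_1$, $A_i\le B_{i+1}$ and $A_d\le Q^\circ$. If $\mathbf x$ is tight on $(u_i,v_i)\in F_i$ for each $i$, then any points $w,w'$ in $Q^\circ$ satisfy

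$$x_w\le x_{v_1}=x_{u_1}\le x_{v_2}=x_{u_2}\le\dots\le x_{v_d}=x_{u_d}\le x_{w'}.$$

This proves (i).

The boxes $A_i$ and $B_i$ differ only in coordinate $i$. Cut the smallest box containing both into $\lceil N\rceil$ congruent slabs by subdividing one other coordinate. In the original scale, each slab has volume $\Theta(1/p)$ and meets $A_i$ and $B_i$ in fixed fractions of that volume. Call a slab *good* if it contains exactly two points, one in $A_i$ and a coordinatewise larger one in $B_i$. These form an edge, since any point between them would lie in the slab.

Replace the sample by a Poisson process whose intensity is $p$ times the design density. The slabs are then independent, and each is good with probability bounded below. Chernoff's bound gives at least $cN$ good slabs, except with probability $e^{-cN}$. Conditioning on exactly $p$ points multiplies this probability by $O(\sqrt p)$, which proves (ii). ∎

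### Proof of Theorem 1

Put $t_j=2^{j-1}$ for $j\le0$ and $t_j=1-2^{-j-1}$ for $j\ge0$. Both gaps next to $t_j$ have length between $2^{-|j|-2}$ and $2^{-|j|-1}$. For $\mathbf k\in\mathbb Z^d$, let

$$Q_{\mathbf k}=\prod_i[t_{k_i-2},t_{k_i+2}],\qquad P_{\mathbf k}=\prod_i[t_{k_i-1},t_{k_i+1}].$$

Consecutive gaps differ by a factor of at most two, so $P_{\mathbf k}\subseteq Q_{\mathbf k}^\circ$ for $\eta=1/15$.

Let $\Lambda=(\log p)^{C_1+2}$, and choose the integer $M$ with $\Lambda\le p2^{-M}<2\Lambda$. There are $O(\log^dp)$ indices with $\|\mathbf k\|_1\le M$. By Lemma 2, with probability $1-O(1/p)$, all sets $F_i$ of all these boxes $Q_{\mathbf k}$ have at least $c\Lambda$ edges. By Lemma 1 and (9), all of these sets contain a selected edge, except with probability

$$O(1/p)+O(\log^dp)\,e^{-c\log^2p}=O(1/p).$$

So $\hat{\mathbf x}$ is constant on each $P_{\mathbf k}$ with $\|\mathbf k\|_1\le M$.

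If two of these indices are adjacent in $\mathbb Z^d$, their boxes $P_{\mathbf k}$ overlap in volume at least $c\Lambda/p$. With probability $1-O(1/p)$, every such overlap contains a design point. The index set is connected, so all the constants agree.

The boxes $P_{\mathbf k}$, $\mathbf k\in\mathbb Z^d$, cover the open cube. The remaining region therefore has volume at most

$$\sum_{\|\mathbf k\|_1>M}2^{-\|\mathbf k\|_1}=O(M^{d-1}2^{-M}).$$

By Chernoff's bound, it holds $O(\Lambda\log^{d-1}p)$ points with probability $1-O(1/p)$.

Finally, deleting $o(p)$ points changes the empirical variance of the bounded values $\theta_v$ by $o(1)$. The law of large numbers gives the bound on the error. ∎

### Proof of Theorem 2

(a) Apply Lemma 2 to the whole cube. By Lemma 1 and (9), with probability $1-O(1/p)$ each $F_i$ contains at least $c\kappa p\ge p/(\log p)^{C_1+1}$ selected edges. A feasible vector that is slack on fewer selected edges than this is tight on an edge of each $F_i$, so Lemma 2(i) applies.

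(b) SBM returns the projection $\mathbf x^\star$ of $\mathbf y$ onto the feasible cone. Each selected edge on which $\mathbf x^\star$ is slack was removed by a split. By (a), it suffices to find $\eta$ such that, with probability tending to one, $\mathbf x^\star$ is not constant on the set $H$ of points in $[\eta,1-\eta]^d$.

Fix $\varepsilon>0$ and choose $\eta$ so that $|\mathcal V\setminus H|\le\varepsilon p$ with probability tending to one. Let $\bar\theta$ and $\bar\theta_H$ be the means of the signal over $\mathcal V$ and $H$. On this event, $|\bar\theta-\bar\theta_H|\le\varepsilon$.

Suppose that $\mathbf x^\star$ is constant on $H$. The vector $\mathbf x^\star+\boldsymbol\theta-\bar\theta_H\mathbf 1$ is feasible, and $\|\mathbf x^\star\|_2\le\|\mathbf y\|_2$. Optimality gives

$$\langle\mathbf y,\boldsymbol\theta-\bar\theta_H\mathbf 1\rangle\le\langle\mathbf x^\star,\boldsymbol\theta-\bar\theta_H\mathbf 1\rangle=\sum_{v\notin H}x_v^\star(\theta_v-\bar\theta_H)\le\|\mathbf y\|_2\sqrt{\varepsilon p}.$$

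Hence

$$p^{-1}\langle\mathbf y,\boldsymbol\theta-\bar\theta\mathbf 1\rangle\le(\sqrt\varepsilon+\varepsilon)\,\|\mathbf y\|_2/\sqrt p.$$

The left side converges in probability to $\operatorname{Var}g(Z_1)>0$, and $\|\mathbf y\|_2/\sqrt p$ has a finite limit. For small $\varepsilon$, the inequality therefore has probability tending to zero. ∎

### Proof of Theorem 3

Here $D=2d$, so $\kappa$ is a constant. Choose an integer $m\ge1$ with $\kappa m\ge2+\log(e(m+1))$, and put $h=\lceil\log p\rceil$ and $\ell=mh$. We first show that, with probability $1-O(1/p)$,

$$\hat x_u\le\hat x_{u+\ell\mathbf e_j-r\mathbf e_i}\qquad(i\ne j,\ 1\le r\le h), \tag{10}$$

whenever both vertices are in the grid.

Suppose that (10) fails. For each $s=1,\dots,\ell$, monotonicity shows that the value at $u+s\mathbf e_j$ is at least $\hat x_u$, and the value at $u+s\mathbf e_j-r\mathbf e_i$ is less than $\hat x_u$. Let $\varphi(s)\in\{1,\dots,r\}$ be the least integer for which the value at $u+s\mathbf e_j-\varphi(s)\mathbf e_i$ is less than $\hat x_u$. The edge leaving this vertex in direction $i$ is slack, so it was never selected. By monotonicity again, $\varphi$ is nondecreasing.

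We have found $\ell$ unselected edges, determined by $(u,i,j,\varphi)$. The number of choices is at most $d^2p\binom{\ell+h}{h}\le d^2p\,(e(m+1))^h$. By Lemma 1, (10) fails with probability at most

$$2/p+3d^2p\,(e(m+1))^he^{-\kappa mh}\le(2+3d^2)/p.$$

Put $\Gamma=2md$, and let $u,v$ satisfy the condition in (3), with the maximum attained at $j$. Starting from $u$, use moves of the form (10) to lower each coordinate with $u_i>v_i$ to $v_i$. This takes at most $d+\sum_i(u_i-v_i)_+/h$ moves. It increases coordinate $j$ by at most

$$m\Big(dh+\sum_i(u_i-v_i)_+\Big)\le v_j-u_j.$$

The moves thus stay in the grid and end at a vertex $w\le v$. Therefore $\hat x_u\le\hat x_w\le\hat x_v$. ∎

### Proof of Corollary 1

(a) The derivative of $g$ along $\mathbf w=2\Gamma\mathbf e_2-\mathbf e_1$ is negative on an open set. So there are $t,\gamma>0$ such that, for large $n$, at least $cp$ vertices $u$ have $v=u+\lfloor tn\rfloor\mathbf w$ in the grid and $\theta_u-\theta_v\ge\gamma$. By (3), $\hat x_u\le\hat x_v$, and hence

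$$(\hat x_u-\theta_u)^2+(\hat x_v-\theta_v)^2\ge\gamma^2/2.$$

Each vertex belongs to at most two such pairs, so summing proves the claim.

(b) Put $s=\lceil\Gamma(p_1+\log p)\rceil$. By (3), $\hat x_{(p_1,j)}\le\hat x_{(1,j+s)}$. For $j$ in one residue class modulo $s$, the intervals $[\hat x_{(1,j)},\hat x_{(p_1,j)}]$ therefore have disjoint interiors. They lie in the range of the data, and summing over the classes proves the claim. ∎

### Proof of Theorem 4

Take $R\ge20$ and put $s=\lfloor R/4\rfloor$, so that $R\le5s$. For $\mathbf z\in\mathbb Z^d$, the *cell* $\mathbf z$ is $s\mathbf z+\{0,\dots,s-1\}^d$. Let $A$ and $B$ be the cells $\mathbf z-\mathbf 1$ and $\mathbf z+2\cdot\mathbf 1$, and assume both lie in the grid. Every pair in $A\times B$ is an edge. Call $\mathbf z$ *good* if one of these edges is a seed in the sense of case (B) of Lemma 1. Since seeds are selected, $\hat{\mathbf x}$ is then constant on the union of the cells $\mathbf z+\{0,1\}^d$.

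Let $H$ be the set of edges meeting $A\cup B$. Degrees are at most $2(6s)^d$, so $s^{2d}\le|H|\le4\cdot6^ds^{2d}$. For fixed $r$, the first $r$ edges of $H$ in the random order are pairwise disjoint with probability $1-o(1)$ as $R\to\infty$. In that case, any of them that lies in $A\times B$ and has data $(1,0)$ is a seed. Hence

$$\mathbb P(\mathbf z\text{ is not good})\le\big(1-\beta^2/(4\cdot6^d)\big)^r+o(1).$$

Choose $r$ and then $R_0$ so that this is at most $\varepsilon=(2e^2)^{-20}$. Cells at mutual $\ell_\infty$ distance at least $10$ depend on disjoint sets of data and edges, so they are good independently.

Suppose that $\hat{\mathbf x}$ is not constant on the stated box. Then $\hat x_u<\hat x_{u+\mathbf e_i}$ for some $u$ in the box and some $i$. Fix $j\ne i$ and walk from $w=u$ as follows. Move to $w+\mathbf e_j$ if its value is at most $\hat x_u$, and otherwise move to $w-\mathbf e_i$. The inequalities

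$$\hat x_w\le\hat x_u<\hat x_{w+\mathbf e_i+\mathbf e_j}$$

hold initially and are preserved by both moves. So no visited cell is good.

The margin $R\log p$ lets the walk visit $h=\lceil\log p\rceil$ cells whose sets $A$ and $B$ lie in the grid. These cells form a path with steps $\mathbf e_j$ and $-\mathbf e_i$, and taking every twentieth cell gives an independent family. There are at most $d^2p\,2^h$ such paths. The probability that one of them has no good cell is at most $d^2p\,2^h\varepsilon^{h/20}\le d^2/p$. ∎

### Proof of Corollary 2

Let $v=u+\mathbf e_1$, so that $v$ is processed immediately after $u$, and suppose $y_u=1$ and $y_v=0$. After $u$ is processed, its block has value $1$. The block of $v$ contains a zero and always has value below $1$, so it must absorb the block of $u$.

Thus any $\ell$ disjoint edges in direction $1$ are all slack with probability at most $e^{-\beta^2\ell}$. This estimate and feasibility are all that the proof of (10) uses when $(i,j)=(1,2)$. Hence (3) holds whenever the maximum is attained at $j=2$, which is the only case used in Corollary 1. ∎
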